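# Sharp Worst-Case Error of Belief Propagation for the Bulk Eigenvalue Distribution of Wishart Matrices whose Variances Depend on the Past

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shinzato proposed a belief propagation algorithm that computes the eigenvalue density of a Wishart matrix from the squared components of one $N\times p$ data matrix. We determine the order of its worst-case error at spectral resolution $\varepsilon$. We assume that $p$ is comparable to $N$ and that the components, read column by column, are conditionally sub-Gaussian martingale differences with conditional variances bounded below. Within these bounds, each variance may be any function of the past. In the bulk of the spectrum, and for $N\varepsilon\ge(\log N)^{10}$, the error is at most $C(N\varepsilon)^{-1/2}$ with high probability. Conversely, for each resolution between $N^{-1+\sigma}$ and a small constant, with $\sigma>0$ fixed, we construct an ensemble in this class on which every function of the squared components has expected error at least $c(N\varepsilon)^{-1/2}$. Thus the accuracy $(N\varepsilon)^{-1}$ known for independent components is lost, while the resolution $1/N$ survives up to logarithms.

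## I. Introduction

The eigenvalue distribution of a Wishart matrix is a basic tool in statistics, communication theory and finance, and it is well understood for independent data. Marčenko and Pastur found its limit for identically distributed components [2]. Hachem, Loubaton and Najim, following Girko, treated a deterministic profile of variances [3]. Bloemendal, Erdős, Knowles, Yau and Yin proved a local law for equal variances, valid almost down to the eigenvalue spacing [4]. Alt, Erdős and Krüger did so for variance profiles [5]. Fan, Ma, Paquette and Wang, and Ma and Misiakiewicz, recently obtained local laws for independent columns with dependent coordinates [6,7].

Asset returns are not independent, because their volatilities respond to earlier returns. Götze, Naumov and Tikhomirov, and Merlevède, Peligrad and Peligrad, proved limit laws for martingale-type components, with the limit described by deterministic variances [8,9]. Zheng and Li treated a common scalar volatility [10], and Ding and Zheng treated the scalar BEKK model [11]. These four works concern the global distribution. We know of no published local law in which every variance may react arbitrarily to the past.

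For such data the covariance does not determine the spectrum, and the spectrum need not be self-averaging. Shinzato [1] proposed an algorithm intended for situations without self-averaging. It is related to the cavity method [12], and its only input is the array of squared components of the observed matrix. It returns the density smoothed at a scale $\varepsilon$, which in [1] is sent to zero. The algorithm was derived heuristically and tested numerically. This leaves open how small $\varepsilon$ may be, and whether a better algorithm with the same input exists.

We answer both questions in the bulk, for conditionally sub-Gaussian martingale differences with conditional variances bounded below. The algorithm works down to $\varepsilon=(\log N)^{10}/N$, with error $O((N\varepsilon)^{-1/2})$. For small $\varepsilon\ge N^{-1+\sigma}$, no function of the squares has a smaller order of error in the worst case.

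The exponent has a simple origin. Each diagonal element of the Green's function fluctuates by $(N\varepsilon)^{-1/2}$. For independent components these fluctuations cancel in the trace. Later variances can be aligned with them, and then they add up. The upper bound shows that feedback can do no more than this.

Section II gives the model, the earlier results that we use, and the theorems. Section III proves a uniform bound for quadratic forms, and Section IV deduces the upper bound. Section V contains the example and an application to eigenvalue counts. Section VI is a summary, and two calculations are placed in the appendices.

## II. Eigenvalue distributions and belief propagation

### A. The model and the algorithm

Let $X=\{x_{i\mu}/\sqrt N\}\in\mathbb R^{N\times p}$. Order the components column by column, and let $E_{i\mu}$ be the conditional expectation given those preceding $x_{i\mu}$. For a fixed $\kappa\in(0,1)$, we call the ensemble *admissible* if $\kappa\le p/N\le1/\kappa$ and

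$$E_{i\mu}[x_{i\mu}]=0,\qquad E_{i\mu}[x_{i\mu}^2]\ge\kappa,\qquad E_{i\mu}[e^{\kappa x_{i\mu}^2}]\le2. \tag{1}$$

An example is a standard Gaussian innovation multiplied by any past-dependent volatility between two positive constants.

Let $\mathbb H$ be the upper half-plane. For $z=\lambda+\mathrm i\varepsilon\in\mathbb H$, define

$$G(z)=(XX^{\rm T}-z)^{-1},\qquad \rho_\varepsilon(\lambda|X)=\frac1{\pi N}\operatorname{Im}\operatorname{Tr}G(z).$$

With $s_{i\mu}=x_{i\mu}^2/N$, the belief propagation equations are

$$m_i=\frac1{-z+\sum_\mu s_{i\mu}u_\mu},\qquad u_\mu=\frac1{1+\sum_i s_{i\mu}m_i}. \tag{2}$$

In the notation of [1], $m_i=-\chi_{wi}$ and $u_\mu=-\chi_{u\mu}$. We write $m^*=m^*(z)$ for the solution in $\mathbb H^N$ and put $\bar m=N^{-1}\sum_i m_i^*$. The output of the algorithm is $\pi^{-1}\operatorname{Im}\bar m$.

We call $z$ a *bulk point* if $\kappa\le|z|\le1/\kappa$ and $\operatorname{Im}\bar m(z)\ge\kappa$. This random condition can be read from the output.

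The positive constants $c,C$ depend only on fixed parameters such as $\kappa$, and $a\asymp b$ means $cb\le a\le Cb$. We put $L=(\log N)^2$ and take $N$ sufficiently large.

### B. Previous studies

For any nonnegative array $s_{i\mu}$, Eq. (2) has a unique solution in $\mathbb H^N$. Each $m_i^*$ is the Stieltjes transform of a probability measure on $[0,\infty)$. We denote the measure corresponding to $\bar m$ by $\rho_{\rm BP}$. The solution also satisfies

$$\sum_i|zm_i^*|^2+\sum_\mu|u_\mu|^2\le4(N+p). \tag{3}$$

See [3] and [5, Theorem 2.1 and Section 3.1]. Equation (3) is Eq. (3.7) of [5], applied to $(\sqrt z\,m^*,-u/\sqrt z)$.

For independent components with bounded moments and comparable variances, one may use $s_{i\mu}=E[x_{i\mu}^2]/N$ in Eq. (2). In the bulk, and for $\varepsilon\ge N^{-1+\sigma}$, Theorem 2.2 of [5] then gives

$$G_{ii}-m_i^*=O_\prec\big((N\varepsilon)^{-1/2}\big),\qquad \frac1N\operatorname{Tr}G-\bar m=O_\prec\big((N\varepsilon)^{-1}\big). \tag{4}$$

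Here $O_\prec(a)$ means at most $N^\delta a$ outside an event of probability $N^{-D}$, for all fixed $\delta,D>0$. We use Eq. (4) only in Appendix B, for a matrix of independent signs and its transpose. In that case it holds simultaneously in $z$ by [4, Theorem 2.4 and Remarks 2.6 and 2.11].

### C. Main results

**Theorem 1.** *For every admissible ensemble, with probability at least $1-e^{-c(\log N)^2}$, all bulk points $z$ with $N\varepsilon\ge(\log N)^{10}$ satisfy*

$$\frac1N\sum_{i=1}^N|G_{ii}(z)-m_i^*(z)|\le\frac C{\sqrt{N\varepsilon}}.$$

*In particular, $|\rho_\varepsilon(\lambda|X)-\pi^{-1}\operatorname{Im}\bar m(z)|\le C(N\varepsilon)^{-1/2}$ at these points.*

**Theorem 2.** *Fix $\alpha>0$, $\sigma\in(0,1)$ and $\lambda\in((1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2)$. There are $\kappa,c,\varepsilon_0>0$ with the following property. Let $N$ be large and even, $p=\lfloor\alpha N\rfloor$, and $N^{-1+\sigma}\le\varepsilon\le\varepsilon_0$. Then there is an admissible ensemble with*

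$$x_{i\mu}^2\in\{\tfrac12,1,\tfrac32\},\qquad E[x_{i\mu}x_{j\nu}]=\delta_{ij}\delta_{\mu\nu},$$

*for which $\lambda+\mathrm i\varepsilon$ is always a bulk point, and every measurable function $\hat\rho$ of the squared components satisfies*

$$E\,|\rho_\varepsilon(\lambda|X)-\hat\rho|\ge\frac c{\sqrt{N\varepsilon}}.$$

The function $\hat\rho$ may be designed with full knowledge of the ensemble, and its computation time is unrestricted.

## III. Uniform control of the off-diagonal terms

### A. Statement of the bound

The usual proof of Eq. (4) removes a column and uses its independence from all the others. Here a column influences every later variance. We therefore compare it only with earlier columns, and represent the later ones by a vector of spectral parameters. That vector depends on the future, so our bound must be uniform in it.

Let $x_\mu=(x_{i\mu})_i$, $v_\mu=x_\mu/\sqrt N$ and $W_\mu=\sum_{\nu\le\mu}v_\nu v_\nu^{\rm T}$. Write $M[x]=\sum_{i\ne j}M_{ij}x_ix_j$. For $\zeta\in\mathbb H^N$, define

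$$G_\mu(\zeta)=(W_\mu-\operatorname{diag}\zeta)^{-1},\qquad \xi_\mu(\zeta)=G_{\mu-1}(\zeta)[v_\mu].$$

We identify scalars with constant vectors. For $\omega\in\mathbb H$, let $\mathcal D_\theta(\omega)=\{\zeta:\|\zeta-\omega\|_\infty\le\theta\operatorname{Im}\omega\}$.

**Lemma 3.** *Fix $\theta\in(0,1)$ and $\Gamma\ge1$. Let $\omega\in\mathbb H$ and $R=N\operatorname{Im}\omega$. Let $\mathcal I$ be an interval of at most $R$ columns, beginning at $\mu_0$. With probability at least $1-e^{-R}$, the inequality $\operatorname{Im}\operatorname{Tr}G_{\mu_0-1}(\omega)\le\Gamma N$ implies*

$$\sum_{\mu\in\mathcal I}|\xi_\mu(\zeta_\mu)|\le C\sqrt R$$

*for every sequence $\zeta_\mu\in\mathcal D_\theta(\omega)$ such that $\|\zeta_\mu-\zeta_\nu\|_\infty\le\Gamma(|\mu-\nu|+\sqrt R)/N$. Here $C=C(\kappa,\theta,\Gamma)$.*

A union bound over $\zeta$ would cost $e^{CN}$, which is too much when $R\ll N$. We reduce the cost to $e^{CR}$ by sampling coordinates. This adapts Maurey's empirical method [13]. We also use standard symmetrization and decoupling [14]. The averaging over randomized multilinear forms is in the spirit of PAC-Bayesian bounds such as [15].

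For the proof, condition on the columns before $\mu_0$ and assume the trace inequality. Put $\tau=\operatorname{Im}\omega$ and $K_\mu=\tau G_{\mu-1}(\omega)$. Then $\|K_\mu\|\le1$, and $K_\mu^*K_\mu=\operatorname{Im}K_\mu$ is real. Let $h_{i\mu}=(K_\mu^*K_\mu)_{ii}>0$. Each difference $K_{\mu+1}-K_\mu$ has rank at most one, and hence trace norm at most 2. Therefore

$$\sum_i\max_{\mu\in\mathcal I}h_{i\mu}\le(\Gamma+2)R. \tag{5}$$

We repeatedly use the fact that the condition $Ee^Y\le e^{CR}$ is preserved under convex combinations and conditional expectations.

### B. Replacement by independent variables

We construct a variable $y=y_{i\mu}$ for each component $x=x_{i\mu}$, using fresh auxiliary randomness each time.

Draw $x'$ independently from the conditional law of $x$ given the past. By Eq. (1), $|x-x'|$ is conditionally stochastically dominated by a variable $T$ with $P(T>t)=\min(1,4e^{-\kappa t^2/4})$. Realize $T\ge|x-x'|$ by quantile coupling, without using the sign of $x-x'$. Set $y=\pm T/b$, where the sign has conditional mean $(x-x')/T$.

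Since $x-x'$ is conditionally symmetric, $y$ has a fixed symmetric law and is independent of all earlier $x$'s and $y$'s. We choose $b=b(\kappa)$ so that $Ee^{ty}\le e^{t^2/2}$ for real $t$. Given $X$, the $y_{i\mu}$ are independent with means $x_{i\mu}/b$. Hence, for any matrix $M$ depending on $X$,

$$M[x_\mu]=b^2E\big[M[y_\mu]\,\big|\,X\big]. \tag{6}$$

### C. One spectral parameter for a block of columns

Fix $\theta<\theta_1<\theta_2<1$. For an interval $B\subset\mathcal I$ of length $k$, let

$$Y_B=\sup_{\zeta\in\mathcal D_{\theta_1}(\omega)}\sum_{\mu\in B}|\xi_\mu(\zeta)|.$$

We prove that

$$E\exp(cRY_B/\sqrt k)\le e^{CR}. \tag{7}$$

Choose a finite set $\Omega\subset\mathbb C$ whose convex hull contains the disc of radius $\theta_2$, with $\vartheta=\max_{d\in\Omega}|d|<1$. For $\ell\ge0$ and diagonal matrices $D_a=\operatorname{diag}(d_{ia})$ with entries in $\Omega$, put

$$M_\mu=K_\mu D_1K_\mu\cdots D_\ell K_\mu,\qquad V_\ell=\frac1{\sqrt k}\max_{D_1,\dots,D_\ell}\sum_{\mu\in B}|M_\mu[x_\mu]|.$$

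We have $\tau G_{\mu-1}(\omega+\tau D)=\sum_\ell K_\mu(DK_\mu)^\ell$. The sum defining $V_\ell$ is convex in each $d_{ia}$, so

$$RY_B/\sqrt k\le\sum_{\ell\ge0}(\theta_1/\theta_2)^\ell V_\ell.$$

It suffices to show $Ee^{cV_\ell}\le e^{C(\ell+1)R}$, with constants independent of $\ell$. Indeed, Jensen's inequality then gives $Ee^{cV_\ell/(\ell+1)}\le e^{CR}$, and the weights $(\ell+1)(\theta_1/\theta_2)^\ell$ are summable. By Eq. (6), we may replace $x_\mu$ by $y_\mu$ in the quadratic forms, leaving $K_\mu$ unchanged.

*Sampling.* Let $U_{ia}$ be uniform on $[0,1]$, independent of each other and of everything else. Define

$$\pi_{i\mu}=\min\Big(1,\frac{h_{i\mu}}{1-\vartheta^2}\Big),\qquad \tilde D_{a\mu}=\operatorname{diag}\Big(\frac{d_{ia}\mathbf 1\{U_{ia}\le\pi_{i\mu}\}}{\pi_{i\mu}}\Big).$$

Let $\tilde M_\mu$ be $M_\mu$ with each $D_a$ replaced by $\tilde D_{a\mu}$. Then $E_U\tilde M_\mu=M_\mu$. Also,

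$$E_U[\tilde D_{a\mu}^*K_\mu^*K_\mu\tilde D_{a\mu}]=D_a^*K_\mu^*K_\mu D_a+\operatorname{diag}\big(|d_{ia}|^2h_{i\mu}(\pi_{i\mu}^{-1}-1)\big)\le\vartheta^2+(1-\vartheta^2)=1.$$

Removing the factors of $\tilde M_\mu$ from the left gives

$$E_U\|\tilde M_\mu y\|_2^2\le\|K_\mu y\|_2^2\quad\text{for every }y. \tag{8}$$

Let $n$ be the number of pairs $(i,a)$ with $U_{ia}\le\max_{\mu\in B}\pi_{i\mu}$. Equation (5) gives $E_Un\le C\ell R$.

*Decoupling.* Let $\Pi$ be an independent coordinate projection that keeps each coordinate independently with probability $1/2$. Put $\Pi'=1-\Pi$, so that $E_\Pi[(\Pi y)^{\rm T}M\Pi'y]=M[y]/4$.

A *code* is a choice of all $d_{ia}\in\Omega$ and of phases $c_\mu\in\{\pm1,\pm\mathrm i\}$, $\mu\in B$. For each code define

$$Z=\exp\sum_{\mu\in B}\Big(\frac{\operatorname{Re}\big(c_\mu(\Pi y_\mu)^{\rm T}\tilde M_\mu\Pi'y_\mu\big)}{\sqrt k}-\frac{\|\tilde M_\mu\Pi'y_\mu\|_2^2}{2k}\Big).$$

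For a fixed code and fixed $U,\Pi$, the matrix $\tilde M_\mu$ depends only on earlier columns. Conditioning on these columns of $x$ and $y$, and on $\Pi'y_\mu$, shows that each factor has conditional mean at most 1. Thus $EZ\le1$, and the average $\bar Z$ over all codes satisfies $E\bar Z\le1$.

For each realization, $Z$ depends only on the phases and on $n$ of the entries $d_{ia}$. Hence every code satisfies $Z\le4^k|\Omega|^n\bar Z$. Take logarithms, average over $U$ and $\Pi$, and use Eq. (8). Simultaneously for all codes, we obtain

$$\frac1{4\sqrt k}\sum_{\mu\in B}\operatorname{Re}(c_\mu M_\mu[y_\mu])\le C(\ell+1)R+\log E_{U,\Pi}\bar Z+\frac1k\sum_{\mu\in B}\frac{y_\mu^{\rm T}H_\mu y_\mu}2, \tag{9}$$

where $H_\mu=\frac14(K_\mu^*K_\mu+\operatorname{diag}(h_{i\mu}))$.

We have $0\le H_\mu\le1/2$ and $\operatorname{Tr}H_\mu\le CR$. Gaussian linearization therefore bounds the conditional mean of $e^{y_\mu^{\rm T}H_\mu y_\mu/2}$ by $\det(1-H_\mu)^{-1/2}\le e^{CR}$. So each of the last two terms in Eq. (9) has exponential moment at most $e^{CR}$.

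Finally, $|w|\le\sqrt2\max_{c\in\{\pm1,\pm\mathrm i\}}\operatorname{Re}(cw)$. Maximizing Eq. (9) over codes and applying the Cauchy–Schwarz inequality gives $Ee^{cV_\ell}\le e^{C(\ell+1)R}$. This proves Eq. (7).

### D. A moving spectral parameter

For $\zeta,\zeta'\in\mathcal D_\theta(\omega)$, Cauchy's estimate for the $\ell^1$-valued map $(\xi_\mu)_{\mu\in B}$ gives

$$\sum_{\mu\in B}|\xi_\mu(\zeta)-\xi_\mu(\zeta')|\le CY_B\|\zeta-\zeta'\|_\infty/\tau.$$

Bisect $\mathcal I$ repeatedly, as evenly as possible, down to single columns. On each block $B$ with parent $B^+$, compare $\zeta_{\min B}$ with $\zeta_{\min B^+}$. Telescoping gives, for every sequence allowed in the lemma,

$$\sum_{\mu\in\mathcal I}|\xi_\mu(\zeta_\mu)|\le Y_{\mathcal I}+C\sum_B\frac{|B|+\sqrt R}R\,Y_B.$$

Summing geometric series over the depths gives $\sum_B|B|^{3/2}\le CR^{3/2}$ and $\sum_B|B|^{1/2}\le CR$. The right side is therefore at most $C\sqrt R\,Y$, where $Y$ is a convex combination of the variables $Y_B/\sqrt{|B|}$. By Eq. (7), $Ee^{cRY}\le e^{CR}$. Markov's inequality proves Lemma 3. ∎

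## IV. Error of the belief propagation algorithm

### A. Regularity and stability

We follow the characteristics of Eq. (2) as columns are added. For the continuous-time version of this method for Wigner matrices, see [16].

Regard $m\in\mathbb H^N$ as a free variable. With $s_\nu=(s_{i\nu})_i$ and the bilinear dot product, define

$$u_\nu(m)=\frac1{1+s_\nu\cdot m},\qquad \zeta_\mu(m)=-\frac1m+\sum_{\nu\le\mu}u_\nu(m)s_\nu,$$

$$J_\mu(m)=\frac{\partial\zeta_\mu}{\partial m}=\operatorname{diag}(m_i^{-2})-\sum_{\nu\le\mu}u_\nu^2s_\nu s_\nu^{\rm T}.$$

Equation (2) says that $\zeta_p(m^*)=z$. Consequently,

$$\zeta_\mu(m^*)=z-\sum_{\nu>\mu}u_\nu(m^*)s_\nu. \tag{10}$$

**Lemma 4.** *With probability at least $1-e^{-cL}$, the following hold for all $i,j,\mu$ and all intervals $B$ of columns:*

$$\begin{gathered}c|B|-L\le\sum_{\nu\in B}x_{i\nu}^2\le C(|B|+L),\\ \sum_\nu x_{i\nu}^2x_{j\nu}^2\ge cN,\qquad \sum_l x_{l\mu}^2\ge cN,\qquad \sum_\nu x_{i\nu}^4+\sum_lx_{l\mu}^4\le CN.\end{gathered} \tag{11}$$

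*Suppose that Eq. (11) holds and $z$ is a bulk point. Then, on $\|m-m^*\|_\infty\le c$,*

$$|m_i|\asymp\operatorname{Im}m_i\asymp|u_\nu|\asymp-\operatorname{Im}u_\nu\asymp1.$$

*On the same set, each $J_\mu$ is $C$-Lipschitz and $\|J_\mu\|+\|J_\mu^{-1}\|\le C$, in the operator norm of $\ell^\infty$.*

The proof is in Appendix A. Since $J_\mu$ is symmetric, the norm bounds also hold on $\ell^1$.

### B. Adding one column

Let $g_\mu(m)$ be the diagonal of $G_\mu(\zeta_\mu(m))$. The difference between the log determinant and its Bethe approximation is, up to a constant,

$$F_\mu(m)=\log\det(W_\mu-\operatorname{diag}\zeta_\mu)+\sum_i\log m_i+\sum_{\nu\le\mu}(\log u_\nu+1-u_\nu).$$

Only its gradient is used, so branches of the logarithm are immaterial. The function $F_0$ is constant, and differentiation gives

$$\nabla F_\mu=J_\mu(m-g_\mu). \tag{12}$$

For column $\nu$, set $S_\nu=\operatorname{diag}s_\nu$ and

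$$\hat G_\nu=G_{\nu-1}(\zeta_\nu(m)),\qquad \xi_\nu=\hat G_\nu[v_\nu],\qquad \gamma_\nu=\operatorname{Tr}\hat G_\nu S_\nu,\qquad \delta_\nu=\gamma_\nu-s_\nu\cdot m.$$

The ratio of the determinants in $F_\nu$ and $F_{\nu-1}$ is $(1+\gamma_\nu+\xi_\nu)/\det(1+u_\nu\hat G_\nu S_\nu)$. Also, $u_\nu(1+\gamma_\nu)=1+u_\nu\delta_\nu$. Thus, up to a constant, $F_\nu-F_{\nu-1}=\Phi_\nu+\Psi_\nu$, where

$$\begin{aligned}\Phi_\nu&=\log(1+\gamma_\nu+\xi_\nu)-\log(1+\gamma_\nu),\\ \Psi_\nu&=\big[\log(1+u_\nu\delta_\nu)-u_\nu\delta_\nu\big]+\big[u_\nu\gamma_\nu-\operatorname{Tr}\log(1+u_\nu\hat G_\nu S_\nu)\big].\end{aligned}$$

In $\Psi_\nu$ we will use the power series of the logarithm. In $\Phi_\nu$ both arguments lie in $\mathbb H$, and we use principal values. Bounding the angle between the two arguments gives

$$|\operatorname{Im}\Phi_\nu|\le\pi|\xi_\nu|/|1+\gamma_\nu|. \tag{13}$$

### C. Proof of Theorem 1

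Fix $z$ with $r=N\varepsilon\ge L^5$. Suppose that Eq. (11) holds and $z$ is a bulk point. Define

$$r_\mu=r+p-\mu,\qquad \mathcal P(t)=\{m:\|m-m^*\|_\infty\le c_0t/N\}.$$

For a small constant $c_0$, Lemma 4 applies on $\mathcal P(4r_0)$. By Eqs. (10) and (11), for $m\in\mathcal P(4r_\nu)$ both $\zeta=\zeta_\nu(m)$ and $\zeta=\zeta_{\nu-1}(m)$ satisfy

$$\operatorname{Im}\zeta_i\ge cr_\nu/N,\qquad|\zeta_i-\lambda|\le Cr_\nu/N. \tag{14}$$

Moreover, $\|\zeta_\mu(m)-\zeta_\nu(m)\|_\infty\le C(|\mu-\nu|+L)/N$.

Let $R_j=2^jr$, and divide the columns into the intervals $\mathcal I_j=\{\nu:R_j\le r_\nu<2R_j\}$. For $\nu\in\mathcal I_j$, the region (14) lies in $\mathcal D_\theta(\omega_j)$, where $\omega_j=\lambda+\mathrm i\Lambda R_j/N$, for suitable constants $\Lambda\ge2$ and $\theta<1$.

We apply Lemma 3 to each pair $(\mathcal I_j,\omega_j)$, with $\Gamma$ a sufficiently large constant. The *good event* is the intersection of these events with that of Eq. (11). It has probability at least $1-e^{-cL}$. On it we prove, by induction on $\mu$, that

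$$\|g_\mu(m)-m\|_1\le C_1N/\sqrt{r_\mu}\qquad\text{for all }m\in\mathcal P(r_\mu). \tag{15}$$

The constants below do not depend on $C_1\ge1$, once $N$ is large. For $\mu=0$ we have $g_0=m$. Assume Eq. (15) for all indices below $\mu$, and let $1\le\nu\le\mu$.

*A priori bounds.* We have $\|s_\nu\|_\infty\le CL/N$ and $C_1L/\sqrt r\to0$. Hence the induction hypothesis gives

$$\operatorname{Im}\sum_ig_{\nu-1,i}(m^*)\le CN,\qquad \operatorname{Im}\big(s_\nu\cdot g_{\nu-1}(m^*)\big)\ge c.$$

Each $\operatorname{Im}G_{\nu-1}(\zeta)_{ii}$ is positive and pluriharmonic on $\mathbb H^N$. Harnack's inequality on the discs $t\mapsto\omega_j+t(\zeta-\omega_j)/\theta$, $|t|<1$, shows that it varies by at most a constant factor on $\mathcal D_\theta(\omega_j)$.

This verifies the trace hypothesis of Lemma 3 for every $\mathcal I_j$ that meets $[1,\mu]$. Together with Eq. (14) and the identity $\operatorname{Im}G=G\operatorname{diag}(\operatorname{Im}\zeta)G^*$, it also gives

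$$\operatorname{Im}\gamma_\nu\ge c,\qquad \|\hat G_\nu\|_{\rm HS}^2+\|G_{\nu-1}(\zeta_{\nu-1})\|_{\rm HS}^2\le CN^2/r_\nu\qquad\text{on }\mathcal P(4r_\nu). \tag{16}$$

We also use the gradient estimate for harmonic functions. If $f$ is holomorphic and $|\operatorname{Im}f|\le A$ on $\mathcal P(t')$, then restriction to complex lines gives

$$\|\nabla f\|_1\le CNA/(t'-t)\qquad\text{on }\mathcal P(t),\quad t<t'. \tag{17}$$

*The terms $\Phi_\nu$.* By Lemma 3 and Eqs. (13) and (16), the sum of $\Phi_\nu$ over $\mathcal I_j\cap[1,\mu]$ has imaginary part $O(\sqrt{R_j})$ on $\mathcal P(4R_j)$. This sum is empty unless $2R_j>r_\mu$. Equation (17) gives, on $\mathcal P(r_\mu)$,

$$\Big\|\nabla\sum_{\nu\le\mu}\Phi_\nu\Big\|_1\le\sum_{j:\,2R_j>r_\mu}\frac{CN}{\sqrt{R_j}}\le\frac{CN}{\sqrt{r_\mu}}.$$

*The terms $\Psi_\nu$.* The resolvent identity reads $\hat G_\nu-G_{\nu-1}(\zeta_{\nu-1})=u_\nu\hat G_\nu S_\nu G_{\nu-1}(\zeta_{\nu-1})$. By Eq. (16), both $|\gamma_\nu-s_\nu\cdot g_{\nu-1}|$ and $\|\hat G_\nu S_\nu\|_{\rm HS}^2$ are at most $CL^2/r_\nu$. The induction hypothesis now yields

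$$|\delta_\nu|\le CC_1L/\sqrt{r_\nu},\qquad|\Psi_\nu|\le CC_1^2L^2/r_\nu\qquad\text{on }\mathcal P(r_\nu+1). \tag{18}$$

Applying Eq. (17) to each term gives, on $\mathcal P(r_\mu)$,

$$\Big\|\nabla\sum_{\nu\le\mu}\Psi_\nu\Big\|_1\le\sum_{\nu\le\mu}\frac{CC_1^2L^2N}{r_\nu(\mu-\nu+1)}\le CC_1^2L^2N\,\frac{\log r_\mu}{r_\mu}.$$

*Conclusion.* By Eq. (12) and the bound on $J_\mu^{-1}$,

$$\|g_\mu-m\|_1\le\frac{C_2N}{\sqrt{r_\mu}}\Big(1+\frac{C_1^2L^2\log r_\mu}{\sqrt{r_\mu}}\Big).$$

Since $r_\mu\ge L^5$, the choice $C_1=2\max(1,C_2)$ closes the induction for large $N$.

Taking $\mu=p$ and $m=m^*$ proves the theorem at one point $z$. To obtain all $z$ at once, apply this with $\kappa/2$ on a grid of mesh $N^{-3}$. Both $G_{ii}$ and $m_i^*$ have derivatives at most $\varepsilon^{-2}$, so the bound extends from the grid. ∎

## V. An extremal example and an application

### A. Construction of the ensemble

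We now prove Theorem 2. Put $z=\lambda+\mathrm i\varepsilon$, $r=N\varepsilon$, $k=\lfloor\beta r\rfloor$ and $q=p-k$. The constants $\beta$ and $\varepsilon_0$ are small, and $c,C$ do not depend on them. Call $d\in\{\pm1\}^N$ *balanced* if $\sum_id_i=0$.

The first $q$ columns consist of independent fair signs. We choose a balanced vector $d$ from these columns by a rule given below, and toss an independent fair coin $\varsigma=\pm1$. In the last $k$ columns, each component is a fresh fair sign multiplied by

$$\sqrt{1+\varsigma d_i/2}.$$

For any such rule, the ensemble is admissible and has the stated covariance.

We use the inverse function theorem in the following form. Suppose that a map on an $\ell^\infty$ ball of constant radius has a $C$-Lipschitz derivative, whose inverse at the center is bounded by $C$. Then any value within $\delta\le c$ of the central value is attained within $C\delta$ of the center.

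If all squares equal 1, Eq. (2) gives the Marčenko–Pastur transform, and $z$ is a bulk point. The last $k$ columns change $\zeta_p$ and $J_p$ by $O(k/N)$. Lemma 4 and the inverse function theorem show that $m^*$ changes by $O(k/N)$. Hence $z$ is always a bulk point, for a suitable $\kappa$.

All balanced vectors are permutations of one another. The common value $u$ of $u_\nu(m^*)$, $\nu>q$, is therefore deterministic and does not depend on the rule for $d$. By Eq. (10),

$$\zeta_q(m^*)=w+\varsigma td,\qquad w=z-\frac{ku}N,\qquad t=-\frac{ku}{2N}.$$

Here $\varepsilon\le\operatorname{Im}w\le C\varepsilon$ and $|t|\asymp\beta\varepsilon$.

We can now give the rule. Compute

$$T_i=\operatorname{Im}\big[t\,(G_q(w)^2)_{ii}\big],$$

and put $d_i=1$ for the $N/2$ largest values, breaking ties uniformly at random. Let $\bar T$ be the mean of the $T_i$. Appendix B proves that

$$E|T_i-\bar T|\ge c\beta/\sqrt r. \tag{19}$$

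The sum $\sum_id_iT_i$ equals the total absolute deviation from a median, which is at least half of $\sum_i|T_i-\bar T|$. Therefore

$$E\sum_id_iT_i\ge c\beta N/\sqrt r. \tag{20}$$

### B. Effect of the last columns

We claim that

$$E\big|\operatorname{Tr}G(z)-\operatorname{Tr}G_q(w+\varsigma td)\big|\le C\beta\varepsilon\frac N{\sqrt r}+\frac{CL^2N}r. \tag{21}$$

The traces are bounded by $N/\varepsilon$, so the complement of the good event contributes negligibly.

Let $e=J_p(m^*)^{-1}\mathbf 1$. Then $\|e\|_\infty\le C$ and $\|J_q(m^*)e-\mathbf 1\|_\infty\le Ck/N$. On the good event, Eqs. (12) and (15) show that the difference of the traces equals

$$-f'(0)+O(\beta\varepsilon N/\sqrt r),\qquad f(a)=\sum_{\nu>q}(\Phi_\nu+\Psi_\nu)(m^*+ae),\quad|a|\le c\varepsilon.$$

We have $\operatorname{Im}\Phi_\nu=\operatorname{Im}[\xi_\nu/(1+\gamma_\nu)]+O(|\xi_\nu|^2)$. For small $\xi_\nu$ this is Taylor's formula, and otherwise it follows from Eqs. (13) and (16). Since $(1+\gamma_\nu)^{-1}=u_\nu+O(|\delta_\nu|)$, Eq. (18) gives

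$$\operatorname{Im}f(a)=\operatorname{Im}\sum_{\nu>q}u_\nu\xi_\nu+O\Big(L^2+\sum_{\nu>q}|\xi_\nu|^2\Big).$$

For fixed $a$, the vector $m^*+ae$ is known before the signs of the last $k$ columns are drawn. The variables $u_\nu\xi_\nu$ are therefore martingale differences. By Eq. (16), and the trivial resolvent bound off the good event,

$$E|\xi_\nu|^2\le CN^{-2}E\|\hat G_\nu\|_{\rm HS}^2\le C/r.$$

Since $k\le r$, we get $E[\mathbf 1_{\rm good}|\operatorname{Im}f(a)|]\le CL^2$. Finally, $|f'(0)|$ is at most $C/\varepsilon$ times the mean of $|\operatorname{Im}f|$ on the circle $|a|=c\varepsilon$. This proves Eq. (21).

### C. Proof of Theorem 2

Consider the odd holomorphic function

$$\Delta(a)=\operatorname{Tr}G_q(w+ad)-\operatorname{Tr}G_q(w-ad).$$

Apply Eq. (15) to the matrix of the first $q$ columns, at its bulk point $w$. For $|a|\le c\varepsilon$, the inverse function theorem gives a point $m$ in the corresponding polydisc with $\zeta_q(m)=w+ad$. A permutation taking $d$ to $-d$ gives a point $m'$ in the same polydisc with $\zeta_q(m')=w-ad$ and $\sum_im_i'=\sum_im_i$.

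Hence, outside an event of probability $e^{-cL}$, we have $|\Delta(a)|\le CN/\sqrt r$ throughout $|a|\le c\varepsilon$. For small $\beta$, Cauchy's estimates then give

$$\operatorname{Im}\Delta(t)=2\sum_id_iT_i+O(\beta^3N/\sqrt r).$$

Combining this with Eqs. (20) and (21), and fixing $\beta$ and $\varepsilon_0$ small enough, we obtain

$$E[\varsigma\,\rho_\varepsilon(\lambda|X)]\ge\frac{c\beta-C\beta^3-C\beta\varepsilon-o(1)}{\sqrt r}\ge\frac{c'}{\sqrt r}.$$

The rows of the first $q$ columns are exchangeable, so $d$ is uniform among balanced vectors. Thus $\varsigma d$ is independent of $\varsigma$. The squared components are functions of $\varsigma d$, so $E[\varsigma\hat\rho]=0$ for every $\hat\rho$ in the theorem. It follows that

$$E|\rho_\varepsilon(\lambda|X)-\hat\rho|\ge E\big[\varsigma(\rho_\varepsilon(\lambda|X)-\hat\rho)\big]\ge c'/\sqrt r.\qquad∎$$

### D. Application: counting eigenvalues

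**Corollary 5.** *For an admissible ensemble, the following holds with probability at least $1-e^{-c(\log N)^2}$. For every interval $[a,b]\subset[\kappa,1/\kappa]$ with $N(b-a)\ge(\log N)^{20}$ on which $\rho_{\rm BP}$ has density at least $\kappa$,*

$$\big|\#\{\text{eigenvalues of }XX^{\rm T}\text{ in }[a,b]\}-N\rho_{\rm BP}([a,b])\big|\le C\sqrt{N(b-a)}.$$

*Proof.* All points above $[a,b]$ with height at most $b-a$ are bulk points for the parameter $\kappa/2$. Put $\eta=L^5/N$. A positive finite measure $\varrho$ with Stieltjes transform $g$ satisfies Pleijel's inequality

$$\Big|\varrho([a,b])-\frac1\pi\int_a^b\operatorname{Im}g(x+\mathrm i\eta)\,dx\Big|\le C\eta\big(|g(a+\mathrm i\eta)|+|g(b+\mathrm i\eta)|\big).$$

This follows by integrating $|\frac\pi2\operatorname{sgn}x-\arctan x-\frac x{1+x^2}|\le\frac C{1+x^2}$ at the two endpoints.

For $g=\operatorname{Tr}G$ and $g=N\bar m$, the right side is at most $CL^5\le C\sqrt{N(b-a)}$, by Lemma 4 and Theorem 1. Move the integral of $\operatorname{Tr}G-N\bar m$ to the other three sides of the rectangle reaching height $b-a$. At height $y$ the integrand is at most $C\sqrt{N/y}$, so the integral is at most $C\sqrt{N(b-a)}$. ∎

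The counting error is thus at most of the size of Poisson fluctuations. In the other direction, take $\varepsilon=\varepsilon_0$ in Theorem 2 and integrate by parts. For that ensemble, the expected Kolmogorov distance between the eigenvalue distribution and any distribution computed from the squares is at least $cN^{-1/2}$.

## VI. Summary and future work

For ensembles satisfying Eq. (1) with $p\asymp N$, belief propagation gives the bulk density at resolution $\varepsilon\ge(\log N)^{10}/N$ with error $O((N\varepsilon)^{-1/2})$. For $N^{-1+\sigma}\le\varepsilon\le\varepsilon_0$, a single adaptive change of the variances forces this order of error on every method that reads only the squared components. In that range the algorithm of [1] is optimal in the worst case, up to a constant.

We have not treated the spectral edges, heavy tails, or nonzero conditional means. In particular, the Kronecker model of [1] with nondiagonal correlations lies outside Eq. (1). Our results concern the solution of Eq. (2), and not the number of iterations needed to find it. Finally, the feedback in Theorem 2 is tailored to $z$. It would be useful to know which of the two rates governs standard volatility models.

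## Appendix A: Proof of Lemma 4

*The event (11).* The bound $E\exp(\kappa\sum_{\nu\in B}x_{i\nu}^2)\le2^{|B|}$ gives the first upper bound, and in particular $x_{i\nu}^2\le CL$. The bounds on fourth powers follow from Azuma's inequality after truncation at $CL^2$.

Each summand $Y$ in a lower bound is nonnegative, with conditional mean at least $\kappa^2$ and bounded conditional second moment. Thus $E[e^{-tY}\mid\text{past}]\le e^{-t\kappa^2/2}$ for a small constant $t$. Markov's inequality and a union bound over $O(N^3)$ choices complete the proof of Eq. (11).

*Bounds on the solution.* Take $m=m^*$. Equation (3), the fourth-power bounds and the Cauchy–Schwarz inequality give $|1/m_i|,|1/u_\nu|\le C$. The imaginary parts of Eq. (2) are

$$|\operatorname{Im}u_\nu|=|u_\nu|^2s_\nu\cdot\operatorname{Im}m,\qquad \operatorname{Im}m_i=|m_i|^2\Big(\varepsilon+\sum_\nu s_{i\nu}|\operatorname{Im}u_\nu|\Big). \tag{A1}$$

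Since $\sum_\nu s_{i\nu}s_{j\nu}\ge c/N$, we get $\operatorname{Im}m_i\ge c\operatorname{Im}\bar m\ge c$. The lower bounds on column and row sums then give, in turn, $|\operatorname{Im}u_\nu|\ge c$, $|u_\nu|\le C$ and $|m_i|\le C$.

Row and column sums of $s$ are bounded, so these estimates persist near $m^*$, and $J_\mu$ is bounded and Lipschitz there. It remains to bound $J_\mu^{-1}$ at $m^*$.

*Stability.* The following argument plays the role of the rotation-inversion lemma of [5]. Let $\varphi_i=\arg m_i$ and $\psi_\nu=-\arg u_\nu$. Define the weights

$$Q_{i\nu}=s_{i\nu}\operatorname{Im}m_i\,|\operatorname{Im}u_\nu|,\qquad Q_\nu=\sum_iQ_{i\nu},\qquad Q_i=\varepsilon\operatorname{Im}m_i+\sum_\nu Q_{i\nu}.$$

By Eq. (A1), $Q_\nu=\sin^2\psi_\nu\asymp1$ and $Q_i=\sin^2\varphi_i\asymp1$. Let $\|\cdot\|_Q$ denote the $\ell^2$ norms with these weights. For $h\in\mathbb C^N$, put

$$a_i=\frac{h_i}{\operatorname{Im}m_i},\quad a_\nu'=\sum_i\frac{Q_{i\nu}}{Q_\nu}a_i,\quad b_\nu=\mathbf 1_{\nu\le\mu}e^{-2\mathrm i\psi_\nu}a_\nu',\quad b_i'=\sum_\nu\frac{Q_{i\nu}}{Q_i}b_\nu.$$

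Then $f_i:=a_i-e^{2\mathrm i\varphi_i}b_i'$ equals $m_i^2(J_\mu h)_i/\operatorname{Im}m_i$. Expanding squares gives

$$\begin{aligned}\sum_{i,\nu}Q_{i\nu}|a_i-a_\nu'|^2+\varepsilon\sum_i\operatorname{Im}m_i|a_i|^2&=\|a\|_Q^2-\|a'\|_Q^2,\\ \sum_{i,\nu}Q_{i\nu}|e^{-2\mathrm i\psi_\nu}a_\nu'-b_\nu|^2&=\|a'\|_Q^2-\|b\|_Q^2,\\ \sum_{i,\nu}Q_{i\nu}|b_\nu-b_i'|^2&\le\|b\|_Q^2-\|b'\|_Q^2,\\ \sum_{i,\nu}Q_{i\nu}|e^{2\mathrm i\varphi_i}b_i'-a_i|^2&\le\|f\|_Q^2.\end{aligned}$$

Since $\|b'\|_Q=\|a-f\|_Q$, the right sides sum to at most $2\|a\|_Q\|f\|_Q$. For each $(i,\nu)$, the four differences on the left have moduli summing to at least $2|a_i||\sin(\varphi_i-\psi_\nu)|$. Therefore

$$\sum_i|a_i|^2\Big[\varepsilon\operatorname{Im}m_i+\sum_\nu Q_{i\nu}\sin^2(\varphi_i-\psi_\nu)\Big]\le2\|a\|_Q\|f\|_Q.$$

Equation (2) gives $\operatorname{Im}(zm_i)=\sum_\nu s_{i\nu}|m_iu_\nu|\sin(\varphi_i-\psi_\nu)$. The bracket is thus at least $c(\varepsilon+|\operatorname{Im}(zm_i)|^2)$. This is bounded below, because $|\operatorname{Im}(zm_i)|\ge c|\lambda|-C\varepsilon$ and $|z|\ge\kappa$.

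It follows that $\|h\|_2\le C\|J_\mu h\|_2\le C\sqrt N\|J_\mu h\|_\infty$. Since $|s_\nu\cdot h|\le C\|h\|_2/\sqrt N$, the definition of $J_\mu$ gives $\|h\|_\infty\le C\|J_\mu h\|_\infty$. ∎

## Appendix B: Proof of Eq. (19)

Let $X_0$ consist of the first $q$ columns of $X$, so that its entries are independent and equal to $\pm N^{-1/2}$. Write $G=G_q(w)$. Let $y$ be row $i$ of $X_0$, let $X_1$ be $X_0$ without that row, and put

$$\tilde G=(X_1^{\rm T}X_1-w)^{-1},\qquad Z=\tilde G[y].$$

The Schur complement formula gives $1/G_{ii}=-w(1+N^{-1}\operatorname{Tr}\tilde G+Z)$.

Let $m_0$ be the Marčenko–Pastur transform for $X_0X_0^{\rm T}$. Applying Eq. (4) to $\tilde G$, and using the Marčenko–Pastur equation, gives $1/G_{ii}=1/m_0-wZ+O_\prec(1/r)$. Applying Eq. (4) to $G$ then gives

$$G_{ii}-N^{-1}\operatorname{Tr}G=wm_0^2Z+O_\prec(1/r).$$

This holds uniformly as the spectral parameter varies in the disc of radius $\varepsilon/2$ about $w$. By Cauchy's estimate,

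$$(G^2)_{ii}-N^{-1}\operatorname{Tr}G^2=wm_0^2\,\tilde G^2[y]+(wm_0^2)'Z+O_\prec\big(1/(\varepsilon r)\big). \tag{B1}$$

In the bulk, $|wm_0^2|\asymp1$ and $|(wm_0^2)'|\le C$. Also, $E|Z|^2\le2N^{-2}E\|\tilde G\|_{\rm HS}^2\le C/r$.

Let $\phi=twm_0^2/|twm_0^2|$, $\eta=\operatorname{Im}w$ and $A=\operatorname{Im}(\phi\tilde G^2)$. The matrix $A$ is real, symmetric and independent of $y$. Functional calculus gives

$$A^2=\frac{\operatorname{Im}\tilde G}{4\eta^3}-\frac{\operatorname{Re}\tilde G^2}{4\eta^2}-\frac{\operatorname{Re}(\phi^2\tilde G^4)}2.$$

By Eq. (4), with probability tending to one the trace of the first term is at least $cN/\varepsilon^3$. By Eq. (4) and Cauchy's estimates, the other two traces are $O(N/\varepsilon^2)+O_\prec(N/(\varepsilon^3r))$. Moreover, $|A_{\nu\nu}|\le\operatorname{Im}\tilde G_{\nu\nu}/\eta\le C/\varepsilon$. For small $\varepsilon_0$, with probability tending to one, we therefore have

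$$E_y\big(A[y]\big)^2=\frac2{N^2}\sum_{\nu\ne\nu'}A_{\nu\nu'}^2\ge\frac c{\varepsilon^2r}.$$

A real quadratic polynomial $f$ in independent fair signs satisfies Bonami's inequality $Ef^4\le81(Ef^2)^2$ [17]. By Hölder's inequality, $E|f|\ge(Ef^2)^{1/2}/9$. Hence $E|A[y]|\ge c/(\varepsilon\sqrt r)$.

Multiply Eq. (B1) by $t$ and take imaginary parts. All terms are bounded by a power of $N$, so the exceptional events are negligible in expectation. Since $r\ge N^\sigma$, we obtain

$$E|T_i-\bar T|\ge\frac{|t|}{\varepsilon\sqrt r}\big(c-C\varepsilon-o(1)\big).$$

As $|t|\asymp\beta\varepsilon$, this proves Eq. (19) for small $\varepsilon_0$. ∎
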